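\documentclass[11pt]{article}

\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{titlesec}
\usepackage[authoryear,round]{natbib}

\titleformat{\section}{\large\bfseries}{\thesection.}{.5em}{}
\titleformat{\subsection}{\normalfont\bfseries}{\thesubsection.}{.5em}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\abs}[1]{\left|#1\right|}

\begin{document}

\title{\textbf{\Large Short Proofs of the Spend-It-All and Small Time Theorems for the Continuous Bomber Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} In the continuous Bomber Problem, an aircraft with ammunition $x$ must survive for time $t$ against a unit-rate Poisson stream of enemies. It survives an encounter at which it fires $y$ with probability $1-ve^{-y}$, where $0<v\le1$. \citet{BGS} proved two theorems about the optimal amount $K(x,t)$ to fire. One locates the region where $K(x,t)=x$, and was completed by \citet{Bartroff}. The other gives the asymptotics of $K(x,t)$ and of the optimal survival probabilities when $t\to0$ and $\abs{\log t}/x$ has a finite positive limit. We give short, self-contained proofs of both, without induction and without the dynamic programming integral equation. The exact spend-it-all boundary follows, for all $v$ at once, from a tangent-line bound on the logarithm of the survival probability. The small-$t$ theorem follows from Jensen's inequality, which reduces an arbitrary strategy to a fixed firing schedule. This also improves its $o(x)$ error terms to $O(1)$, uniformly over $0<t<1$ and $x\le M\abs{\log t}$, for fixed $M$ and $v$.}

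\section{INTRODUCTION}

The Bomber Problem of \citet{KB} asks how an aircraft should ration a stock $x$ of ammunition so as to have the best chance of completing a flight with time $t$ left to run. Enemies arrive according to a Poisson process of rate $1$, and if the bomber fires an amount $y$ at one of them it survives that encounter with probability
\begin{equation}\label{eq:a}
a(y)=1-ve^{-y},
\end{equation}
where $v\in(0,1]$ is fixed. Write $K(x,t)$ for the optimal amount to fire at an enemy met in state $(x,t)$. Much of the literature concerns three monotonicity statements:
\begin{enumerate}
\item[A:] $t\mapsto K(x,t)$ is nonincreasing;
\item[B:] $x\mapsto K(x,t)$ is nondecreasing;
\item[C:] $x\mapsto x-K(x,t)$ is nondecreasing.
\end{enumerate}
Statements [A] and [C] were proved by \citet{Samuel} for discrete ammunition, and by \citet{BGRS} when ammunition and time are both continuous, as they are here; see also \citet{SY}. \citet{Kamihigashi} found counterexamples to [B] in discrete time. We know of no resolution of [B] for the continuous model~(\ref{eq:a}).

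\citet{BGS} studied the values of $K(x,t)$ directly and obtained two theorems. Their Theorem~2.1 finds the boundary of the ``spend-it-all'' region $\{K(x,t)=x\}$ in three parameter ranges and brackets it in a fourth. \citet{Bartroff} found the boundary in all cases. He verified that an explicit function solves the dynamic programming integral equation, appealed to the uniqueness theorem of \citet{BGRS} for that equation, and took the converse implication from \citet{BGS}. Theorem~3.1 of \citet{BGS} describes $K(x,t)$ and the optimal survival probabilities as $t\to0$, in each of an infinite sequence of regimes. Its proof, the only one we know of, is an induction over the regimes, in each step of which the incorrect subsequential limits of $K(x,t)/x$ are excluded case by case.

Here each theorem is deduced from one elementary lemma that applies to all strategies. In Section~\ref{sec:sia} we show that the logarithm of the optimal survival probability, as a function of the stock, lies below its tangent at zero. The exact spend-it-all boundary then comes from comparing two slopes. In Section~\ref{sec:small} we treat any given small-$t$ regime without reference to the others: a fixed schedule bounds the probability of being shot down from above, and Jensen's inequality shows that no strategy gains more than a constant factor, depending on the regime and on $v$. No earlier result on the Bomber Problem is assumed. Section~\ref{sec:disc} records some extensions and a consequence related to~[B].

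\section{THE SPEND-IT-ALL REGION}\label{sec:sia}

We first fix the notation for both proofs. Put $u=1-v$. Let $T_1<T_2<\cdots$ be the arrival times of the future enemies, measured from the present, let $T_0=0$, and let $N$ be the number of arrivals in $(0,t]$. A \emph{strategy} with stock $x$ specifies the amount $Y_i\ge0$ to be fired at enemy $i$, should the bomber live to meet it, as a measurable function of $T_1,\ldots,T_i$, subject to $\sum_iY_i\le x$. An enemy who is already present is given the number $0$ and receives a constant amount $Y_0$ from the same stock. The optimal survival probabilities without and with an enemy present are
\[
P(x,t)=\sup E\prod_{i=1}^Na(Y_i),\qquad
H(x,t)=\sup E\prod_{i=0}^Na(Y_i)=\max_{0\le y\le x}a(y)P(x-y,t).
\]
The maximum is attained because $P(\cdot,t)$ is continuous: for $x'<x$, scaling all shots by $x'/x$ lowers the product by at most $x-x'$. We let $K(x,t)$ be any maximizing $y$; the results hold for every such choice.

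\begin{theorem}\label{thm:sia}
For $t>0$ let
\[
f_u(t)=\log\left(1+\frac{u}{e^{tu}-1}\right)\quad(0<u<1),\qquad f_0(t)=\log(1+t^{-1}).
\]
For all $u\in[0,1)$ and $x,t>0$, we have $K(x,t)=x$ if and only if $x\le f_u(t)$.
\end{theorem}

The condition has a simple meaning. Define
\begin{equation}\label{eq:rc}
r=\frac{a'(x)}{a(x)}=\frac{v}{e^x-v},\qquad c=v\int_0^te^{-us}\,ds.
\end{equation}
Evaluating the integral gives $f_u(t)=\log(v+v/c)$, so $x\le f_u(t)$ says precisely that $c\le r$. On the scale of log survival probability, $r$ is the value of the last unit fired now, and $c$ will turn out to be the value of the first unit held back.

Theorem~\ref{thm:sia} is the sharp statement of \citet[Corollary~2.1]{Bartroff}. It contains Theorem~2.1 of \citet{BGS}, which asserts the same equivalence except when $0<u<1/2$ and $t<u^{-1}\log(2v)$, where it gives sufficiency only for $x\le\log(v+1/t)$. That threshold is at most $f_u(t)$, since $c\le vt$.

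\begin{proof}
Let $\psi(z)=a(x-z)P(z,t)$ be the value of holding back $z\in[0,x]$. We have $a(x-z)=a(x)[1-r(e^z-1)]$ and $P(0,t)=Eu^N=e^{-vt}$. By the upper bound in Lemma~\ref{lem:tangent} below, for $z>0$,
\[
\psi(z)/\psi(0)\le(1-rz)e^{cz}<e^{(c-r)z}.
\]
So if $c\le r$, then $z=0$ is the only maximizer. By the lower bound in the lemma, as $z\downarrow0$,
\[
\psi(z)/\psi(0)\ge1+(c-r)z+O(z^2).
\]
So if $c>r$, then $z=0$ is not a maximizer.
\end{proof}

\begin{lemma}\label{lem:tangent}
For all $z\ge0$ and $t>0$, with $c$ as in (\ref{eq:rc}),
\[
1+c(1-e^{-z})\le e^{vt}P(z,t)\le e^{cz}.
\]
\end{lemma}

\begin{proof}
For $n\ge0$ let $b_n=v^nE[u^{N-n};N\ge n]$, with $0^0=1$. Given $T_n=s\le t$, the count $N-n$ is Poisson with mean $t-s$. Also, $T_n\le t$ forces each of the first $n$ independent interarrival times to be at most $t$. Hence
\[
e^{vt}b_n=v^nE[e^{vT_n};T_n\le t]\le\left(v\int_0^te^{vs}e^{-s}\,ds\right)^n=c^n,
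\]
with equality for $n=0,1$. Firing all of $z$ at the first enemy gives survival probability $b_0+b_1(1-e^{-z})$, which proves the lower bound.

For the upper bound, take any strategy with stock $z$. The $n$th elementary symmetric polynomial in $Y_1,\ldots,Y_N$ is at most $z^n/n!$, since each of its terms occurs $n!$ times in $(Y_1+\cdots+Y_N)^n$. As $a(y)\le u+vy$,
\[
\prod_{i=1}^Na(Y_i)\le\prod_{i=1}^N(u+vY_i)\le\sum_{n=0}^Nu^{N-n}v^n\frac{z^n}{n!}.
\]
Taking expectations gives $P(z,t)\le\sum_nb_nz^n/n!\le e^{-vt}e^{cz}$.
\end{proof}

The strategy used for the lower bound, and the idea of bounding the product separately for each value of $N$, are from \citet{BGS}. The new point is the upper bound $e^{cz}$. Its logarithm is linear in $z$, which is why no parameter ranges or second derivatives need to be considered.

\section{THE BEHAVIOR OF $K(x,t)$ FOR SMALL $t$}\label{sec:small}

In this section $0<t<1$ and $L=\abs{\log t}$. For $j=1,2,\ldots$ define
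\[
R_j=\left\{(x,t):\ 0<t<1,\ \binom j2L\le x\le\binom{j+1}2L\right\},\qquad
k_j=\frac xj+\frac{j-1}2L,
\]
and read $\binom12^{-1}$ as $\infty$.

\begin{theorem}\label{thm:small}
Let $v\in(0,1]$, let $j\ge1$ be an integer, and put $C_j=j\log[e(j+1)j^j/v]$. For all $(x,t)\in R_j$, each of
\begin{equation}\label{eq:three}
K(x,t),\qquad\abs{\log(1-H(x,t))},\qquad\abs{\log(1-P(x,t))}-L
\end{equation}
differs from $k_j$ by at most $C_j$. Consequently, if $t\to0$ and $\abs{\log t}/x\to\rho$, where $\binom{j+1}2^{-1}\le\rho<\binom j2^{-1}$, then
\begin{align}
K(x,t)/x&\to1/j+\rho(j-1)/2,\label{eq:K}\\
\abs{\log(1-H(x,t))}/x&\to1/j+\rho(j-1)/2,\label{eq:H}\\
\abs{\log(1-P(x,t))}/x&\to1/j+\rho(j+1)/2.\label{eq:P}
\end{align}
\end{theorem}

The limits (\ref{eq:K})--(\ref{eq:P}), which cover every $\rho\in(0,\infty)$, are Theorem~3.1 of \citet{BGS}. The bounded error in (\ref{eq:three}) appears to be new.

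To see where $k_j$ comes from, note that enemy $i$ appears with probability of order $t^i$, so allotting it an amount $y_i$ leaves a risk of order $e^{-(y_i+iL)}$. The familiar water-filling rule equalizes these risks by firing $k,k-L,k-2L,\ldots$ for as long as the amounts are nonnegative, and on $R_j$ the level $k$ that exhausts the stock is $k_j$. This schedule is implicit in the remark of \citet{BGS} that an optimal shot asymptotically moves the state from $R_j$ to $R_{j-1}$. Fixed schedules for discrete ammunition are studied in their own right by \citet{KS}. What must be shown is that reacting to the arrival times gains little, and this is the content of Lemma~\ref{lem:jensen} below.

\subsection{Proof of Theorem~\ref{thm:small}}

Fix $(x,t)\in R_j$, and write $k=k_j$, $H=H(x,t)$, $P=P(x,t)$ and $\delta=v/(ej^j)$. Membership in $R_j$ means that $(j-1)L\le k\le jL$. Thus $t^j\le e^{-k}$, and the amounts $y_i=k-iL$, $0\le i<j$, are nonnegative. They sum to $x$. Fire them in order at the first $j$ enemies. The bomber can be lost only if one of these enemies destroys it or a further enemy appears. Since $\Pr(N\ge i)\le t^i$ and $t^ie^{-y_i}=e^{-k}$, the union bound gives
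\begin{equation}\label{eq:upper}
\begin{split}
1-H&\le\sum_{i=0}^{j-1}t^ie^{-y_i}+t^j\le(j+1)e^{-k},\\
1-P&\le\sum_{i=0}^{j-1}t^{i+1}e^{-y_i}+t^{j+1}\le(j+1)e^{-k-L}.
\end{split}
\end{equation}

Next take any strategy with an enemy present, and let $q$ be its probability of losing the bomber. Lemma~\ref{lem:jensen} supplies $j$ numbers $m_i+iL$, $0\le i<j$. Each is at least $\log(\delta/q)$, their sum is at most $x+\binom j2L=jk$, and the first is $Y_0$. Therefore
\begin{equation}\label{eq:squeeze}
q\ge\delta e^{-k}\qquad\text{and}\qquad\log(\delta/q)\le Y_0\le jk-(j-1)\log(\delta/q).
\end{equation}
With no enemy present the indices are $1\le i\le j$, the sum is at most $j(k+L)$, and so $q\ge\delta e^{-k-L}$. Together with (\ref{eq:upper}), these bounds give
\[
\delta\le e^k(1-H)\le j+1,\qquad\delta\le e^{k+L}(1-P)\le j+1.
\]
Now apply (\ref{eq:squeeze}) to strategies with $Y_0=K(x,t)$ and $q\to1-H$. By (\ref{eq:upper}), the limit of $\log(\delta/q)$ is at least $k-B$, where $B=\log[(j+1)/\delta]$. Hence
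\[
k-B\le K(x,t)\le k+(j-1)B.
\]
Since $C_j=jB$, the last two displays prove the assertion about (\ref{eq:three}).

For the limits, divide by $x$, which tends to $\infty$. If $\rho>\binom{j+1}2^{-1}$, then $(x,t)$ eventually lies in $R_j$. If $\rho=\binom{j+1}2^{-1}$, it eventually lies in $R_j\cup R_{j+1}$, and $k_j/x$ and $k_{j+1}/x$ have the same limit $2/(j+1)$. Either way (\ref{eq:K})--(\ref{eq:P}) follow.\qed

\begin{lemma}\label{lem:jensen}
Let $0<t<1$, $j\ge1$ and $\delta=v/(ej^j)$. Let $I=\{0,\ldots,j-1\}$ if an enemy is present and $I=\{1,\ldots,j\}$ otherwise. If a strategy with stock $x$ loses the bomber with probability $q$, then there are numbers $m_i$, $i\in I$, such that
\[
\sum_{i\in I}m_i\le x\qquad\text{and}\qquad q\ge\delta e^{-(m_i+iL)}\quad\text{for all }i\in I,
\]
and such that $m_0=Y_0$ if an enemy is present.
\end{lemma}

\begin{proof}
Cut $(0,t]$ into $j$ equal intervals. For $0\le i\le j$ let $A_i$ be the event that each of the first $i$ intervals contains exactly one arrival, so that
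\[
\Pr(A_i)=\left(te^{-t/j}/j\right)^i\ge t^i/(ej^j).
\]
For $i\in I$ put $m_i=E[Y_i\mid A_i]$. On $A_i$, the shot $Y_i$ is determined by the arrivals in the first $i$ intervals, and these are independent of the arrivals in the remaining intervals. So $m_i=E[Y_i\mid A_j]$ for every $i\in I$, and summing gives $\sum_{i\in I}m_i\le x$.

On $A_i$ enemy $i$ appears, so the product of the survival factors is at most $a(Y_i)=1-ve^{-Y_i}$. By Jensen's inequality,
\[
q\ge v\Pr(A_i)\,E[e^{-Y_i}\mid A_i]\ge\delta t^ie^{-m_i}.\qedhere
\]
\end{proof}

\section{DISCUSSION}\label{sec:disc}

The argument of Section~\ref{sec:sia} uses little about (\ref{eq:a}). Let $a:[0,\infty)\to[0,1]$ be concave, strictly increasing and differentiable, with $a'(0)$ finite. Put $u=a(0)$, $v=1-u$ and $c=a'(0)\int_0^te^{-us}ds$. Using $a(y)\le u+a'(0)y$, the proof of Lemma~\ref{lem:tangent} gives $e^{vt}P(z,t)\le e^{cz}$ for all $z$, and $e^{vt}P(z,t)\ge1+cz+o(z)$ as $z\downarrow0$. Concavity gives $a(x-z)\le a(x)-a'(x)z$. As before, then, $K(x,t)=x$ if and only if $c\le a'(x)/a(x)$. On the other hand, this method does not recover the formula $K(x,t)=(x+f_u(t))/2$ that \citet{Bartroff} obtains for (\ref{eq:a}) when $f_u(t)<x\le2f_u(t)$.

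\citet{BGS} note that their limits persist when ammunition comes in whole units. So does the bounded error in Theorem~\ref{thm:small}. Lemma~\ref{lem:jensen} applies to integer strategies as it stands, and rounding each $y_i$ down multiplies the bounds (\ref{eq:upper}) by at most $e$. One need only replace $C_j$ by $C_j+j$.

Finally, the bounded error restricts the ways in which [B] could fail. For fixed $t\in(0,1)$, the functions $k_1,\ldots,k_J$ on their respective regions join to form a continuous function of $x$ with slope at least $1/J$. Since $C_j$ increases with $j$,
\[
K(x_2,t)-K(x_1,t)\ge\frac{x_2-x_1}J-2C_J\qquad\text{for }0\le x_1\le x_2\le\binom{J+1}2\abs{\log t}.
\]
Thus two stocks in this range can violate [B] only if they are less than $2JC_J$ apart, a distance that stays fixed while the range grows without bound as $t\to0$. Our estimates do not decide [B] for closer pairs.

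\end{document}
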